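# Every unsatisfiable $k$-CNF has a complete minor of order $k-85$ in its incidence graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sentence in conjunctive normal form determines a bipartite incidence graph, in which each clause is joined to its variables. We ask what this graph must contain when the sentence is unsatisfiable and every clause has at least $k$ distinct variables. We first prove a density condition that combines Hall's theorem with the Lovász local lemma. Our main result is an analogue of Hadwiger's conjecture that is exact up to an additive constant: for $k>85$ the incidence graph has $K_{k-85}$ as a minor, whereas $K_{k+2}$ need not be a minor. For topological minors there is a logarithmic loss: the largest complete graph whose subdivision is forced has order $k-(1+o(1))\log_2 k$. For large $k$ the graph $K_{j,2^j}$ with $j=\lfloor k/6\rfloor$ is also forced as a minor. The same minors are forced in the incidence graph of every hypergraph that is not 2-colorable and has all hyperedges of size at least $k$. We end by discussing the graph coloring analogy and the complexity of $k$-SAT under an excluded minor.

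## 1. Introduction

A *literal* is a Boolean variable or its negation. A *clause* is a disjunction of one or more literals on distinct variables, and its *length* is the number of these literals. A *CNF* is a conjunction of finitely many clauses, with repetition allowed. It is a *$k$-CNF* if all its clauses have length $k$, and it is *satisfiable* if some truth assignment makes every clause true. Its *incidence graph* has a vertex for each variable and for each clause, and joins each clause to the variables occurring in it.

Our subject is the structure of unsatisfiable CNFs, but we begin with the relevant algorithmic facts. The satisfiability problem for $k$-CNFs, called $k$-SAT, is in P for $k=2$ [17] and NP-complete for $k\ge3$ [5]. A restriction on the incidence graph can make every instance satisfiable. Kratochvíl, Savický and Tuza [16] showed that the problem jumps from trivial to NP-complete as a bound on the degrees of the variables is raised. Gebauer, Szabó and Tardos [10] located this jump asymptotically. Planar incidence graphs show a similar jump in the clause length. The problem is NP-complete for $k=3$ by a theorem of Mansfield [20], and Pilz [21] showed that every instance with $k\ge4$ is satisfiable.

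Karve and Hirani [12] proposed describing unsatisfiability through forbidden minors. They found four graphs whose subdivisions characterize the simple graphs that support an unsatisfiable 2-CNF, and they raised the question of longer clauses, which they pursued in [13]. We study the following form of that question: *which minors and topological minors must appear in the incidence graph of an unsatisfiable $k$-CNF?*

Partial answers follow from Tarsi's lemma [1], which says that a minimally unsatisfiable CNF has more clauses than variables. With the bound of Kostochka [15] and Thomason [25], it gives a complete minor of order $\Omega(k/\sqrt{\log k})$. With results of Chudnovsky, Scott, Seymour and Spirkl [4] on unbalanced bipartite graphs, it gives a $K_{k+1}$ minor for $k\le3$ and a $K_k$ minor for $k=5,6$. These authors also show that counting alone does not give a $K_5$ minor for $k=4$. Steiner [23] studies a Hadwiger-type problem for hypergraphs, with a different notion of minor and with the number of colors as the parameter.

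The main result of this paper is Theorem 9. It says that for $k>85$ the incidence graph of every unsatisfiable CNF with all clauses of length at least $k$ has $K_{k-85}$ as a minor. This is best possible apart from the value of the constant. Theorem 11 shows that the corresponding order for topological minors is $k-(1+o(1))\log_2k$, so no result like Theorem 9 holds for subdivisions. Theorem 12 shows that for large $k$ the incidence graph of the complete $\lfloor k/6\rfloor$-CNF is always a minor. For every sufficiently large excluded minor, this determines within a constant factor the clause length at which unsatisfiable sentences disappear (Corollary 13).

Sections 2 and 3 contain the tools and definitions. Section 4 shows that an unsatisfiable sentence has a set of clauses that is dense at all scales of degree at once. After that step the signs of the literals play no role. Section 5 studies minor-minimal hypergraphs with this density and finds a complete minor in them. Section 6 contains the lemmas on subdivisions and complete bipartite minors. The three theorems are proved in Section 7, and Section 8 discusses their consequences and what remains open.

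## 2. Preliminaries

Graphs are finite and simple, and logarithms are to base $2$. A graph $F$ is a *minor* of $G$ if $G$ has disjoint connected vertex sets, one for each vertex of $F$, such that the sets of adjacent vertices of $F$ are joined by an edge. These are the *branch sets*. The graph $F$ is a *topological minor* of $G$ if $G$ contains a subdivision of $F$. The vertices of the subdivision that come from $F$ are its *branch vertices*.

We use the max-flow min-cut theorem and the following published results.

- **Local lemma** (Erdős and Lovász; see [2, Lemma 5.1.1]). Let $B_1,\dots,B_m$ be events, each $B_i$ mutually independent of all the other $B_j$ with $j\notin\Gamma_i$. Suppose there are $p_i\in[0,1)$ with $\Pr(B_i)\le p_i\prod_{j\in\Gamma_i}(1-p_j)$ for all $i$. Then with positive probability no $B_i$ occurs.
- **Connected subgraphs** (Mader [19]). For every integer $\kappa\ge1$, a graph of average degree at least $4\kappa$ has a $(\kappa+1)$-connected subgraph.
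- **Linkages** (Thomas and Wollan [24]). If $s_1,t_1,\dots,s_p,t_p$ are distinct vertices of a $10p$-connected graph, then there are $p$ disjoint paths joining $s_i$ to $t_i$ for $i=1,\dots,p$.
- **Subdivisions** (Bollobás and Thomason [3]; Komlós and Szemerédi [14]). There is an absolute constant $C_0$ such that an $n$-vertex graph with no subdivision of $K_s$ has at most $C_0s^2n$ edges.

## 3. Hypergraph associated with a CNF

A *hypergraph* $H=(V,E)$ has a finite vertex set $V$ and a finite multiset $E$ of nonempty subsets of $V$, called *hyperedges*. It is *$k$-uniform* if every hyperedge has size $k$. For $A\subseteq E$ let $d_A(x)$ be the number of hyperedges of $A$ containing $x$. The *degree* of $x$ is $d(x)=d_E(x)$. Two distinct vertices are *neighbors* if some hyperedge contains both. The incidence graph $I(H)$ has vertex set $V\sqcup E$ and joins $x$ to $e$ whenever $x\in e$.

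Forgetting the signs in a CNF gives a hypergraph $H$, and following [12] we say that $H$ *supports* the CNF. The incidence graph of the CNF is then $I(H)$. When $H$ is an ordinary graph, $I(H)$ is a subdivision of $H$, so this setting extends that of [12].

We call $H$ *obstructed* if it supports a CNF for which no assignment gives every clause both a true and a false literal. The hypergraph of an unsatisfiable CNF is obstructed. So is every hypergraph that is not 2-colorable, as one sees by taking all literals positive.

Replacing hyperedges by nonempty subsets keeps a hypergraph obstructed and replaces its incidence graph by a subgraph. Statements about hyperedges of size at least $k$ therefore reduce to the $k$-uniform case.

Two unsatisfiable $k$-CNFs will serve as examples.

a) The *complete $k$-CNF* consists of all $2^k$ clauses of length $k$ on $k$ variables. Its incidence graph is $K_{k,2^k}$.

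b) The *tree $k$-CNF* has a variable at each inner node of a complete binary tree of height $k$. An assignment selects a path from the root to a leaf, turning left at false variables and right at true ones. Each leaf carries the clause on its $k$ proper ancestors that is false exactly when that leaf is selected. The incidence graph $T_k$ has the nodes of the tree as vertices and joins each leaf to all its proper ancestors.

## 4. Dense hypergraphs suffice

In this section we replace the property of being obstructed by a condition on degrees. We start with a standard application of the local lemma.

**Lemma 1.** *Let $0<\varepsilon<1/3$. If every vertex $x$ of $H$ satisfies*
$$\sum_{e\ni x}2\,(2-2\varepsilon)^{-|e|}\le\varepsilon,$$
*then $H$ is not obstructed.*

**Proof.** Fix a CNF supported on $H$ and choose an assignment uniformly at random. Let $B_e$ be the event that all literals of the clause on $e$ have the same value, and put $p_e=2(2-2\varepsilon)^{-|e|}\le\varepsilon$. The event $B_e$ is mutually independent of the events on hyperedges disjoint from $e$. Moreover,
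$$p_e\prod_{f\ne e,\ f\cap e\neq\emptyset}(1-p_f)\ \ge\ p_e\prod_{x\in e}\Big(1-\sum_{f\ni x}p_f\Big)\ \ge\ p_e(1-\varepsilon)^{|e|}=2^{1-|e|}=\Pr(B_e).$$
The local lemma gives the required assignment. ∎

For $0<\varepsilon<1/3$ and integers $r\ge1$ put
$$b=\frac{2(1-\varepsilon)}{1+\varepsilon},\qquad D_r=\frac{\varepsilon^2b^r}{2}.$$
These numbers are chosen so that
$$\sum_{r\ge1}D_r\cdot2\,(2-2\varepsilon)^{-r}=\varepsilon^2\sum_{r\ge1}(1+\varepsilon)^{-r}=\varepsilon. \tag{1}$$
A function $\psi:[0,\infty)\to[0,\infty)$ is *admissible* if it is concave and nondecreasing, $\psi(0)=0$, and for some $\varepsilon\in(0,1/3)$ we have
$$\sum_{r\ge1}\frac{\psi(D_r)}{D_r}<1 .$$

The next theorem resembles Tarsi's lemma, except that a variable of degree $d$ is counted with weight $\psi(d)$. The flow argument in its proof is a special case of Edmonds' theorem on sums of polymatroids [7].

**Theorem 2.** *Let $H=(V,E)$ be obstructed and let $\psi$ be admissible. There is a nonempty set $A\subseteq E$ such that*

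a) $\displaystyle\sum_{x\in V}\psi(d_A(x))<|A|$, *and*

b) $\displaystyle\sum_{x\in e}\big(\psi(d_A(x))-\psi(d_A(x)-1)\big)<1$ *for every $e\in A$.*

**Proof.** It is enough to find a set satisfying a). Indeed, an inclusion-minimal such set $A$ is nonempty, and b) follows by comparing a) for $A$ with its failure for $A\setminus\{e\}$.

Suppose that no set satisfies a), and let $m=|E|$. Put $\delta_j=\psi(j)-\psi(j-1)$ for $1\le j\le m$, put $\delta_{m+1}=0$, and let $a_j=\delta_j-\delta_{j+1}\ge0$. Then
$$\psi(d)=\sum_{j=1}^m a_j\min\{d,j\}\qquad(d=0,1,\dots,m).$$
Form a network with a source, a sink, a node for each $e\in E$, and a node $(x,j)$ for each $x\in V$ and $1\le j\le m$. It has an arc of capacity $1$ from the source to each $e$, an arc of capacity $a_j$ from $e$ to $(x,j)$ whenever $x\in e$, and an arc of capacity $ja_j$ from $(x,j)$ to the sink.

Consider a cut, and let $A$ be the set of hyperedges on the source side. The capacity of the cut is at least
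$$m-|A|+\sum_{x,j}a_j\min\{d_A(x),j\}=m-|A|+\sum_x\psi(d_A(x))\ge m.$$
Hence there is a flow of value $m$. Let $z(e,x)$ be the total flow from $e$ to the nodes $(x,j)$. Then $\sum_{x\in e}z(e,x)=1$ for every $e$. For any $i$ hyperedges containing $x$, the values $z(e,x)$ sum to at most $\sum_ja_j\min\{i,j\}=\psi(i)$.

Take $\varepsilon$ from the definition of admissibility and put $\tau_r=\psi(D_r)/D_r$. Since $\sum_r\tau_r<1$, each hyperedge $e$ has an index $r\le|e|$ such that the $r$-th largest of the values $z(e,x)$ exceeds $\tau_r$. Replace $e$ by a set $e'$ of $r$ of its vertices with the largest values.

Suppose that $i\ge1$ of the new hyperedges of size $r$ contain $x$. Then $\psi(i)/i>\tau_r=\psi(D_r)/D_r$. The ratio $\psi(d)/d$ is nonincreasing, so $i<D_r$. By (1), the new hypergraph satisfies the hypothesis of Lemma 1. This is a contradiction, because it was obtained by shrinking the hyperedges of an obstructed hypergraph. ∎

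From now on let $\varphi(d)=5d^{5/6}$. We call a hypergraph $(V,E)$ *dense* if
$$\sum_{x\in V}\varphi(d(x))<|E| .$$
A dense hypergraph has at least one hyperedge.

**Corollary 3.** *Let $k>85$ and let $H$ be an obstructed $k$-uniform hypergraph. Then $I(H)$ contains the incidence graph of a dense $(k-85)$-uniform hypergraph as a subgraph.*

**Proof.** Let $\psi(d)=\min\{d/85,\varphi(d)\}$ and $\varepsilon=1/19$, so that $D_r=1.8^r/722$. Using $722^{1/6}<3$, $1.8^{1/6}>1.1$ and $1.8^{12}>1156$, we get
$$\sum_{r\ge1}\frac{\psi(D_r)}{D_r}\le\frac{72}{85}+15\sum_{r>72}1.8^{-r/6}<\frac{72}{85}+\frac{150}{1156}<1 .$$
Thus $\psi$ is admissible. Take $A$ from Theorem 2, and call a vertex $x$ *light* if $d_A(x)/85\le\varphi(d_A(x))$.

Each light vertex of a hyperedge $e\in A$ contributes $1/85$ to the sum in b), so $e$ has fewer than $85$ light vertices. Remove exactly $85$ vertices from each $e\in A$, including all its light ones. Every remaining vertex has $\psi(d_A(x))=\varphi(d_A(x))$, and no degree has increased. By a), the resulting hypergraph is dense. ∎

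We will also apply Theorem 2 to combinations of the functions $\min\{d,\Delta\}$. For $0<\varepsilon\le1/7$ we have $b\ge3/2$ and $\log b\ge1-3\varepsilon$. Hence, for $\Delta\ge1$,
$$\sum_{r\ge1}\frac{\min\{D_r,\Delta\}}{D_r}\ \le\ \frac{\log(2\Delta/\varepsilon^2)}{1-3\varepsilon}+3. \tag{2}$$
The first term on the right bounds the number of $r$ with $D_r\le\Delta$. The other summands form a geometric series with sum at most $b/(b-1)\le3$.

## 5. Structure of minimal dense hypergraphs

Call a dense $k$-uniform hypergraph $H$ *minimal* if no dense $k$-uniform hypergraph with fewer hyperedges has its incidence graph as a minor of $I(H)$. Passing to such an object is the classical method of Mader [18]. The identification of two neighbors in part b) below extends the edge-contraction of [12], and it is also used in [4, 3.4]. Here the concavity of $\varphi$ makes each identification yield a bound that grows with the degrees involved.

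**Lemma 4.** *Let $H$ be a minimal dense $k$-uniform hypergraph.*

a) *For every $D>0$, each hyperedge has fewer than $D^{1/6}/4$ vertices of degree at most $D$.*

b) *If $u$ and $v$ are neighbors and $d(u)\le d(v)$, then more than $d(u)^{5/6}$ hyperedges contain both.*

c) *For every vertex $y$, any two neighbors of $y$ of degree at least $d(y)^{6/5}$ are neighbors of each other.*

**Proof.** Suppose that an operation removes $\ell\ge1$ hyperedges, preserves $k$-uniformity, and replaces $I(H)$ by a minor. By minimality the result is not dense. So the operation decreases $\sum_x\varphi(d(x))$ by less than $\ell$. We apply this observation three times.

For a), delete one hyperedge $e$. By concavity,
$$1>\sum_{x\in e}\big(\varphi(d(x))-\varphi(d(x)-1)\big)\ge\sum_{x\in e}\varphi'(d(x))\ge4\sum_{x\in e}d(x)^{-1/6},$$
which gives the claim.

For the other two parts, note that if $0<p\le q$, then concavity and $2^{5/6}<1.8$ give
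$$\varphi(p)+\varphi(q)-\varphi(p+q)\ge2\varphi(p)-\varphi(2p)=5(2-2^{5/6})p^{5/6}\ge p^{5/6}. \tag{3}$$

For b), delete all hyperedges containing both $u$ and $v$, and identify $u$ with $v$. The result is $k$-uniform. Its incidence graph is obtained from $I(H)$ by contracting a path $u,e,v$ and making deletions. The new vertex has degree at most $d(u)+d(v)$, and no other degree increases. By (3), the sum decreases by at least $d(u)^{5/6}$. So more than $d(u)^{5/6}$ hyperedges were deleted.

For c), suppose that $u$ and $v$ are two such neighbors of $y$ and that no hyperedge contains both. Delete $y$ and its $d(y)$ hyperedges, and identify $u$ with $v$. The result is $k$-uniform, and its incidence graph is obtained by contracting a path $u,e,y,f,v$ and making deletions. By (3), the sum decreases by at least $\min\{d(u),d(v)\}^{5/6}\ge d(y)$. This contradicts the observation. ∎

A vertex of such a hypergraph may have degree much smaller than $k$, so we cannot spend a separate hyperedge on each pair of branch sets. Part c) will show that a single hyperedge joins such a vertex to almost all the other branch sets.

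**Theorem 5.** *The incidence graph of every dense $k$-uniform hypergraph has $K_k$ as a minor.*

**Proof.** We may assume that the hypergraph is minimal and has no isolated vertices. Among all sets of $k$ pairwise neighboring vertices, choose a set $Q$ whose smallest degree $\delta$ is as large as possible. Such sets exist, since every hyperedge is one. We proceed in three steps.

*Step 1: few vertices of $Q$ have small degree.* For $D\ge\delta$, let $q(D)$ be the number of vertices of $Q$ of degree at most $D$. Choose $u\in Q$ of degree $\delta$. By Lemma 4 b), each of these $q(D)$ vertices lies in at least $\delta^{5/6}$ of the $\delta$ hyperedges containing $u$. This is also true of $u$ itself. By Lemma 4 a), each such hyperedge contains at most $D^{1/6}/4$ of them. Therefore
$$q(D)\le(\delta D)^{1/6}/4. \tag{4}$$

*Step 2: if $y\in Q$ has degree $d$, then every hyperedge $f$ containing $y$ satisfies*
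$$|Q\setminus f|\le\tfrac12d^{11/30}-1. \tag{5}$$
Let $N$ be the set of neighbors of $y$ of degree at least $d^{6/5}$. Lemma 4 a) implies $d>1$, so all vertices of $N$ have degree greater than $\delta$. They are pairwise neighbors by Lemma 4 c). The choice of $Q$ now gives $|N|\le k-1$.

By Lemma 4 a), all but at most $d^{1/5}/4$ vertices of $f$ belong to $N$. Hence
$$|N\setminus f|\le(k-1)-\big(k-d^{1/5}/4\big)=d^{1/5}/4-1.$$
Every vertex of $Q\setminus N$ has degree less than $d^{6/5}$. By (4) and $\delta\le d$, we have $|Q\setminus N|\le d^{11/30}/4$. Adding the two bounds proves (5).

*Step 3: the branch sets.* List $Q$ as $y_1,\dots,y_k$, with degrees $d_1\le\dots\le d_k$. By (4), $i\le q(d_i)\le d_i^{1/3}/4$. We choose, in this order, disjoint sets $P_1,\dots,P_k$ of hyperedges such that

- every hyperedge of $P_i$ contains $y_i$;
- every $y_j$ with $j>i$ lies in a hyperedge of $P_i$;
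- $|P_i|\le d_i^{11/30}/2$.

To form $P_i$, first take an unused hyperedge $f$ containing $y_i$. Then, for each $j>i$ with $y_j\notin f$, take an unused hyperedge containing both $y_i$ and $y_j$. The bound on $|P_i|$ follows from (5). At every moment during this step, the total number of used hyperedges is at most
$$i\cdot\tfrac12d_i^{11/30}\le\tfrac18d_i^{7/10}<d_i^{5/6}.$$
There are $d_i$ hyperedges containing $y_i$, and by Lemma 4 b) more than $d_i^{5/6}$ of them contain any given $y_j$ with $j>i$. So the required unused hyperedges always exist.

The sets $\{y_i\}\cup P_i$ are disjoint and connected in the incidence graph, and any two are joined by an edge. They are the branch sets of a $K_k$ minor. ∎

## 6. Structure of hypergraphs with many hyperedges

This section contains three lemmas needed for Theorems 11 and 12. The first two concern subdivisions, and the third concerns complete bipartite minors.

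**Lemma 6.** *Let $a\ge1$ and let $T$ be a set of at most $a$ vertices of a graph $G$. Let $u_1v_1,\dots,u_pv_p$ be distinct two-element subsets of $T$, each contained in some $6a^2$-connected subgraph of $G$. Then $G$ has paths from $u_i$ to $v_i$, for $i=1,\dots,p$, whose interiors are disjoint from one another and from $T$.*

**Proof.** We use induction on $p$, the case $p=0$ being trivial. Since $p\le\binom a2$, we have $6a^2\ge a+11p$. Suppose that the first $p-1$ paths have been found, with interiors $R_1,\dots,R_{p-1}$. Take a $6a^2$-connected subgraph containing $u_p$ and $v_p$, and let $J$ be what remains of it after deleting $T$.

For each $R_i$ that meets $J$, let $s_i$ and $t_i$ be its first and last vertices in $J$. Each of $u_p$ and $v_p$ has at least $11p$ neighbors in $J$. Choose such neighbors $s_p$ of $u_p$ and $t_p$ of $v_p$, distinct from each other and from the vertices already named.

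Delete from $J$ those $s_i$ for which $s_i=t_i$. The remaining graph is $10p$-connected, so it has disjoint paths joining all the other pairs $s_i,t_i$. For $i<p$, use these paths to replace the segments of $R_i$ between $s_i$ and $t_i$. The parts of $R_i$ outside these segments avoid $J$, so the interiors stay disjoint. The path from $s_p$ to $t_p$ is the interior of the last path. ∎

In the next proof, vertices of a graph are used greedily to represent new edges between their neighbors. This device is standard; compare [8].

**Lemma 7.** *There is an absolute constant $C_1$ with the following property. Let $s\ge2$ and $a\ge1$ be integers, and let $H=(V,E)$ be $s$-uniform. Suppose that $V$ is partitioned into $Y$ and $M$ so that every hyperedge has at most $a$ vertices in $M$. If $I(H)$ contains no subdivision of $K_s$, then*
$$|E|\le C_1s^4|Y|+(s+12a^2)|M|.$$

**Proof.** Put $\kappa=6a^2$. We build a graph $P$ on $V$, starting with no edges. A pair of vertices is *eligible* if it is not an edge of the current graph $P$ and is not contained in a $\kappa$-connected subgraph of the current graph $P[M]$. Process the hyperedges one at a time, and for each add one of its eligible pairs to $P$. At every stage a subdivision of $P$ is a subgraph of $I(H)$, so $P$ contains no subdivision of $K_s$.

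The process never gets stuck. Suppose that a hyperedge $e$ has no eligible pair. Apply Lemma 6 in $P[M]$, with $T=e\cap M$, to the pairs in $e$ that are not edges of $P$. This gives a subdivision of $K_s$ in $P$ whose branch vertices are the vertices of $e$, a contradiction. So the final graph $P$ has $|E|$ edges, and we now count them.

The graph $P[M]$ has no $(\kappa+1)$-connected subgraph. Otherwise, removing the last-added edge of that subgraph would leave a $\kappa$-connected graph, and this edge would not have been eligible. By Mader's theorem, $P[M]$ has at most $2\kappa|M|$ edges.

For the other edges, build a second graph $P'$ on $Y$, again starting with no edges. Process the vertices of $M$ one at a time. If the current vertex has two $P$-neighbors in $Y$ that are not yet adjacent in $P'$, join one such pair and put the vertex in a set $M_1$. A subdivision of $P'$ is a subgraph of $P$. So $P'$ contains no subdivision of $K_s$, and $|M_1|\le C_0s^2|Y|$. It follows that $P[Y\cup M_1]$ has at most $C_0s^2(1+C_0s^2)|Y|$ edges.

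Finally, the neighbors in $Y$ of a vertex of $M\setminus M_1$ form a clique of $P'$, so there are fewer than $s$ of them. Thus at most $s|M|$ edges join $M\setminus M_1$ to $Y$. Adding the three bounds proves the lemma. ∎

**Lemma 8.** *Let $s,t\ge1$ be integers, and put $w=2s+1$ and $D=t+2s(s+1)$. If $H=(V,E)$ is $w$-uniform and $|E|>\exp(w)\,D\,|V|$, then $I(H)$ has $K_{s,t}$ as a minor.*

**Proof.** Color the vertices independently and uniformly with $w$ colors. A hyperedge receives all the colors with probability $w!/w^w\ge\exp(-w)$. Fix a coloring for which more than $D|V|$ hyperedges do so, and discard the others. Then repeatedly delete a vertex of degree less than $D$ together with its hyperedges. What remains is nonempty and has minimum degree at least $D$.

Call the vertices in the $s$ smallest remaining color classes *hubs*, and the other remaining vertices *connectors*. If there are $n$ connectors, then there are at most $sn/(s+1)$ hubs.

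We maintain disjoint connected sets in the incidence graph, called *blocks*, each containing hubs of only one color. Initially each hub is a block. Suppose that an unused connector $y$ lies in two unused hyperedges $e$ and $f$ whose hubs of some color belong to different blocks. Merge these two blocks, add $e$, $y$ and $f$ to the merged block, and declare $e$, $y$ and $f$ used. Repeat for as long as possible.

There are at most $sn/(s+1)$ merges, so at least $n/(s+1)$ connectors remain unused. Each merge uses two hyperedges, and each hyperedge has $s+1$ connectors. Hence there are at most $2sn$ incidences between used hyperedges and connectors. Some unused connector therefore lies in at most $2s(s+1)$ used hyperedges, and so in at least $t$ unused ones.

Since no further merge is possible, for each of the $s$ hub colors these $t$ hyperedges have their hubs of that color in a single block. The $s$ blocks and the $t$ hyperedges are the branch sets of a $K_{s,t}$ minor. ∎

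## 7. The minors forced by unsatisfiability

Recall that the hypergraph of every unsatisfiable CNF is obstructed. By Section 3, we may assume in each proof below that the obstructed hypergraph is $k$-uniform.

**Theorem 9.** *Let $k>85$, and let $H$ be an obstructed hypergraph whose hyperedges all have size at least $k$. Then $K_{k-85}$ is a minor of $I(H)$. On the other hand, for every $k\ge1$ there is an unsatisfiable $k$-CNF whose incidence graph has no $K_{k+2}$ minor.*

**Proof.** The first statement follows from Corollary 3 and Theorem 5.

For the second, take the complete $k$-CNF. In any minor of $K_{k,2^k}$, at most $k$ branch sets contain a variable. The others are single clauses and are pairwise nonadjacent. So a complete minor has order at most $k+1$. ∎

**Corollary 10.** *Let $t\ge1$. A CNF is satisfiable if its incidence graph has no $K_t$ minor and all its clauses have length at least $t+85$. A hypergraph is 2-colorable if its incidence graph has no $K_t$ minor and all its hyperedges have size at least $t+85$.*

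**Proof.** By Theorem 9 with $k=t+85$, the hypergraph in question is not obstructed. ∎

**Theorem 11.** *There is an absolute constant $C$ such that the following hold for all sufficiently large $k$.*

a) *If $H$ is obstructed and all its hyperedges have size at least $k$, then $I(H)$ contains a subdivision of $K_s$ for some*
$$s\ge k-\log k-C\log\log k.$$

b) *If the incidence graph $T_k$ of the tree $k$-CNF contains a subdivision of $K_s$, then*
$$s\le k-\log k+C\sqrt{\log k}.$$

**Proof.** For a), put
$$L=\log k,\qquad\varepsilon=1/L,\qquad a=\lceil L^2\rceil,\qquad\Delta_1=\lceil kL^2\rceil,\qquad\Delta_2=k^6 .$$
The right side of (2) is $L+O(\log L)$ for $\Delta=\Delta_1$, and it is $O(L)$ for $\Delta=\Delta_2$. Hence there is an integer $c=L+O(\log L)$ for which
$$\psi(d)=\frac{\min\{d,\Delta_1\}}{c}+\frac{\min\{d,\Delta_2\}}{a}$$
is admissible. Take $A$ from Theorem 2, and let
$$Y=\{x:d_A(x)>\Delta_2\},\qquad M=\{x:\Delta_1<d_A(x)\le\Delta_2\}.$$
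Theorem 2 a) gives $|Y|<a|A|/\Delta_2$ and $|M|<c|A|/\Delta_1$. By Theorem 2 b), each $e\in A$ has fewer than $c$ vertices outside $Y\cup M$ and fewer than $a$ vertices in $M$.

Remove exactly $c$ vertices from each $e\in A$, including all those outside $Y\cup M$. We obtain an $s$-uniform hypergraph on $Y\cup M$ with $|A|$ hyperedges, where $s=k-c$. If its incidence graph contained no subdivision of $K_s$, then Lemma 7 would give
$$|A|\le\Big(\frac{C_1k^4a}{\Delta_2}+\frac{(k+12a^2)\,c}{\Delta_1}\Big)|A|=O(1/L)\,|A|.$$
This is false for large $k$, which proves a).

For b), we may assume that $s\ge k-\log k+3$. Give the leaves height $0$. In $T_k$, an inner node of height $h$ has degree $2^h$. Also, the proper ancestors of any node $z$ separate the subtree rooted at $z$ from all remaining nodes.

An inner branch vertex $x$ has degree at least $s-1\ge k/2$, so its height is at least $\log k-1$. It therefore has fewer than $s-1$ proper ancestors. Any two branch vertices are joined by $s-1$ internally disjoint paths, so every other branch vertex is an ancestor or a descendant of $x$. Thus the inner branch vertices lie on a single path from the root, and each is an ancestor of all the branch leaves. Write their number as $k-g$. The bound on their heights gives $g\ge\log k-2$.

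Let $\ell$ be the number of branch leaves, and suppose that $\ell\ge2$. Descend from the root, always moving to a child with at least half of the current branch leaves, and stop at the first node $z$ whose subtree has at most $2\ell/3$ of them. This subtree has more than $\ell/3$ of them. So at least $2\ell^2/9$ paths of the subdivision join a branch leaf inside the subtree to one outside it.

Each of these paths has a proper ancestor of $z$ in its interior. All $k-g$ inner branch vertices are proper ancestors of $z$, so at most $g$ proper ancestors are available as interior vertices. Hence $2\ell^2/9\le g$ and $\ell\le3\sqrt g$. The last bound also holds if $\ell\le1$. Since $g-3\sqrt g$ is increasing for $g\ge3$, we conclude that
$$s=k-g+\ell\le k-g+3\sqrt g\le k-\log k+O\big(\sqrt{\log k}\big). \qquad∎$$

**Theorem 12.** *Let $k$ be sufficiently large and let $j=\lfloor k/6\rfloor$. If $H$ is obstructed and all its hyperedges have size at least $k$, then $K_{j,2^j}$ is a minor of $I(H)$.*

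**Proof.** Put
$$w=2j+1,\qquad c=k-w,\qquad D=2^j+2j(j+1),\qquad\Delta=\lceil k\exp(w)D\rceil,\qquad\varepsilon=1/k.$$
The right side of (2) is at most $(1+2/\ln2)\,j+O(\log k)$. Since $1+2/\ln2<3.9$ and $c\ge4j-1$, the function $\psi(d)=\min\{d,\Delta\}/c$ is admissible for large $k$.

Take $A$ from Theorem 2 and let $X=\{x:d_A(x)>\Delta\}$. Then $|A|>\Delta|X|/c\ge\exp(w)D|X|$, and each $e\in A$ has fewer than $c$ vertices outside $X$. Shrink each $e\in A$ to a $w$-element subset of $X$, and apply Lemma 8 with $s=j$ and $t=2^j$. ∎

**Corollary 13.** *Let $F$ be a graph with $N$ vertices and vertex cover number $\tau$. Suppose that $\mu=\max\{\tau,\lceil\log N\rceil\}$ is sufficiently large. An unsatisfiable $k$-CNF whose incidence graph has no $F$ minor exists if $1\le k\le\mu-2$, and does not exist if $k\ge6\mu$.*

**Proof.** As in the proof of Theorem 9, every minor of $K_{k,2^k}$ has a vertex cover of size at most $k$. It also has at most $2^{k+1}$ vertices. So for $k\le\mu-2$ the complete $k$-CNF is an example.

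For $k\ge6\mu$, Theorem 12 gives a $K_{\tau,N}$ minor. Contracting a matching of size $\tau$ in $K_{\tau,N}$ yields a clique of order $\tau$ joined completely to $N-\tau$ further vertices. This graph contains $F$. ∎

## 8. Conclusion – relation to Hadwiger's conjecture and the graph minor theorem

### 8.1 The conjectures of Hadwiger and Hajós

Hadwiger [11] conjectured that chromatic number $k$ forces a $K_k$ minor. The stronger conjecture attributed to Hajós asks for a subdivision of $K_k$, and it fails for almost all graphs [9] (see [6] for background). Theorems 9 and 11 answer the corresponding questions with clause length in place of chromatic number. The version for minors holds up to an additive constant, and the version for subdivisions fails by $(1+o(1))\log k$.

Let $\eta(k)$ be the largest $t$ such that the incidence graph of every unsatisfiable $k$-CNF has a $K_t$ minor. We have shown that $k-85\le\eta(k)\le k+1$, but we have not determined $\eta(k)$ exactly.

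A simple construction restricts the possibilities. Given a $k$-CNF, take two copies on disjoint variables and a new variable $x$. Add $x$ to each clause of the first copy and $\neg x$ to each clause of the second. The result is an equisatisfiable $(k+1)$-CNF, and the order of the largest complete minor grows by at most one. Hence $k+1-\eta(k)$ is nondecreasing. By Theorem 9 it is eventually equal to a constant between $0$ and $86$. It is $0$ for $k\le3$ by [1] and [4, 2.1], and we conjecture that it is always $0$.

### 8.2 The Robertson–Seymour theorem

For each $k$, the graph minor theorem [22] implies that there are finitely many minor-minimal incidence graphs of unsatisfiable $k$-CNFs. It does not describe them. Our results show that for large $k$ each of them has both $K_{k-85}$ and $K_{j,2^j}$ as minors, where $j=\lfloor k/6\rfloor$. Thus a minor-closed family contains the incidence graph of an unsatisfiable $k$-CNF if it contains $K_{k,2^k}$, and for large $k$ only if it contains $K_{j,2^j}$. In this sense the complete CNF is the only obstruction, up to a constant factor in the clause length. We do not obtain an exact list of obstructions for any $k\ge3$.

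### 8.3 Computational complexity

Fix $t\ge5$ and consider $k$-SAT on instances whose incidence graphs have no $K_t$ minor. Start from Mansfield's planar 3-CNFs [20] and apply the construction of Section 8.1 exactly $k-3$ times. The resulting $k$-CNFs have no $K_{k+2}$ minor in their incidence graphs. So the problem is NP-complete for $3\le k\le t-2$. By Corollary 10, every instance is satisfiable for $k\ge t+85$. The passage from NP-complete to trivial therefore takes place in a range of clause lengths whose width does not depend on $t$.

## References

[1] R. Aharoni, N. Linial, Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas, J. Combin. Theory Ser. A 43 (1986) 196–204.

[2] N. Alon, J. H. Spencer, The Probabilistic Method, 4th ed., Wiley, 2016.

[3] B. Bollobás, A. Thomason, Proof of a conjecture of Mader, Erdős and Hajnal on topological complete subgraphs, European J. Combin. 19 (1998) 883–887.

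[4] M. Chudnovsky, A. Scott, P. Seymour, S. Spirkl, Bipartite graphs with no $K_6$ minor, arXiv:2204.10119.

[5] S. A. Cook, The complexity of theorem-proving procedures, Proc. 3rd ACM STOC (1971) 151–158.

[6] R. Diestel, Graph Theory, 5th ed., Springer, 2017.

[7] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and their Applications, Gordon and Breach, 1970, 69–87.

[8] K. Edwards, D. Y. Kang, J. Kim, S. Oum, P. Seymour, A relative of Hadwiger's conjecture, SIAM J. Discrete Math. 29 (2015) 2385–2388.

[9] P. Erdős, S. Fajtlowicz, On the conjecture of Hajós, Combinatorica 1 (1981) 141–143.

[10] H. Gebauer, T. Szabó, G. Tardos, The local lemma is asymptotically tight for SAT, J. ACM 63 (2016), Article 43.

[11] H. Hadwiger, Über eine Klassifikation der Streckenkomplexe, Vierteljschr. Naturforsch. Ges. Zürich 88 (1943) 133–142.

[12] V. Karve, A. N. Hirani, The complete set of minimal simple graphs that support unsatisfiable 2-CNFs, arXiv preprint, December 2018.

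[13] V. Karve, A. N. Hirani, GraphSAT – a decision problem connecting satisfiability and graph theory, arXiv:2105.11390.

[14] J. Komlós, E. Szemerédi, Topological cliques in graphs II, Combin. Probab. Comput. 5 (1996) 79–90.

[15] A. V. Kostochka, Lower bound of the Hadwiger number of graphs by their average degree, Combinatorica 4 (1984) 307–316.

[16] J. Kratochvíl, P. Savický, Z. Tuza, One more occurrence of variables makes satisfiability jump from trivial to NP-complete, SIAM J. Comput. 22 (1993) 203–210.

[17] M. R. Krom, The decision problem for a class of first-order formulas in which all disjunctions are binary, Z. Math. Logik Grundlagen Math. 13 (1967) 15–20.

[18] W. Mader, Homomorphieeigenschaften und mittlere Kantendichte von Graphen, Math. Ann. 174 (1967) 265–268.

[19] W. Mader, Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte, Abh. Math. Sem. Univ. Hamburg 37 (1972) 86–97. See also [6, Theorem 1.4.3].

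[20] A. Mansfield, Determining the thickness of graphs is NP-hard, Math. Proc. Cambridge Philos. Soc. 93 (1983) 9–23.

[21] A. Pilz, Planar 3-SAT with a clause/variable cycle, Discrete Math. Theor. Comput. Sci. 21 (2019), arXiv:1710.07476.

[22] N. Robertson, P. D. Seymour, Graph minors. XX. Wagner's conjecture, J. Combin. Theory Ser. B 92 (2004) 325–357.

[23] R. Steiner, Coloring hypergraphs with excluded minors, arXiv:2206.13635.

[24] R. Thomas, P. Wollan, An improved linear edge bound for graph linkages, European J. Combin. 26 (2005) 309–324.

[25] A. Thomason, An extremal function for contractions of graphs, Math. Proc. Cambridge Philos. Soc. 95 (1984) 261–265.
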